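# How Much Must an AI Government Know? The Exact Accuracy Threshold and the Optimal Panel Size for Probably Approximately Aligned Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that decides on behalf of a society relies on two imperfect sources: a world model and a sample of citizens. Berdoz and Wattenhofer proved that these suffice to compute a *probably approximately aligned* (PAA) policy when the KL error of the model is below $(1-\gamma)^6\varepsilon^2/(8\Delta U^2)$. Here $\gamma$ is the discount factor, $\varepsilon$ the tolerance and $\Delta U$ the range of utilities. We replace this sufficient condition by the exact threshold, for every $\gamma$ and $\varepsilon$. Below it, an optimistic sampling planner is PAA. Above it, no planner can be PAA for all finite action sets. For long horizons and small relative tolerances, the threshold is asymptotic to $2(1-\gamma)^3\varepsilon^2/(\pi\Delta U^2)$. We also determine how many citizens must be consulted when the model error is negligible, including the leading constant, for every power mean with a real exponent. The same planner attains both limits.

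## 1 Introduction

Before a social decision is delegated to an autonomous agent, one would like a proof that the agent will act in the common interest. Berdoz and Wattenhofer [3] made this requirement precise. They model society as a Markov decision process rewarded by aggregated utilities, and call a policy PAA if it is near-optimal with high probability. Their main theorem states that such a policy can be computed from a world model $\hat p$ and citizens' reports whenever the true dynamics $p$ satisfy

$$\sup_{s,a}D_{KL}\big(p(\cdot|s,a)\,\Vert\,\hat p(\cdot|s,a)\big)<\frac{(1-\gamma)^4\bar\varepsilon^2}{8},\qquad \bar\varepsilon:=\frac{(1-\gamma)\varepsilon}{\Delta U}.\tag{1}$$

They identify this accuracy requirement as the main practical obstacle. They also note that their complexity bounds deteriorate for long horizons and non-utilitarian welfare.

Which of these costs belong to the problem, and which to a particular algorithm? We answer this question for the accuracy of the model and for the number of citizens consulted.

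- First, **we find the exact accuracy threshold**, as the solution of a Bellman equation in one variable. It exceeds the bound in Eq. (1) by a factor of at least $4/(1-\gamma)^3$, which is four million at $\gamma=0.99$. For $\bar\varepsilon\le1/2$, an explicit formula gives it up to a factor $1+2\bar\varepsilon^2$.
- Second, **we give a computable planner that works all the way up to this threshold.** It is optimistic about the dynamics. Optimizing the model itself, as in [3], does not reach the threshold in general.
- Third, **we determine the optimal number of assessors with its leading constant.** One panel, drawn once, is enough. For utilitarian welfare it is smaller than the panel of [3] by a factor of order at least $(1-\gamma)^{-2}$.

## 2 Background

### 2.1 Social welfare

We use the model of [3]. A society $\mathcal I$ has $N$ members with measurable utilities $u_i:\mathcal S\to[U_{min},U_{max}]$, where $0<U_{min}<U_{max}$ and $\Delta U=U_{max}-U_{min}$. The welfare of a group $I\subseteq\mathcal I$ is the power mean

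$$W_q(\mathbf u(s);I)=\Big(\frac1{|I|}\sum_{i\in I}u_i(s)^q\Big)^{1/q},\qquad q\in\mathbb R,$$

read as the geometric mean when $q=0$. We normalize it as $w(s)=(W_q(\mathbf u(s);\mathcal I)-U_{min})/\Delta U\in[0,1]$. The same quantity computed on a panel $I_n$ of $n$ assessors is written $\hat w(s)$.

Let $\psi(v)$ be the normalized welfare when a fraction $v$ of society has utility $U_{max}$ and the rest has $U_{min}$:

$$\psi(v)=\frac{\big((1-v)U_{min}^q+vU_{max}^q\big)^{1/q}-U_{min}}{\Delta U}.$$

For $q=0$, the first term of the numerator is $U_{min}^{1-v}U_{max}^v$. The function $\psi$ is a smooth bijection of $[0,1]$ with $\psi'>0$. The choice of welfare function enters our results only through

$$\sigma_q=\max_{0\le v\le1}\psi'(v)\sqrt{v(1-v)},\qquad b_q=2\Vert\psi'\Vert_\infty+\tfrac14\Vert\psi''\Vert_\infty .$$

In the utilitarian case, $\sigma_1=1/2$.

### 2.2 Social dynamics

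A *social Markov decision process* (SMDP) adds a finite action set $\mathcal A$ of size $A\ge2$, a transition kernel $p$ and a discount factor $\gamma\in[0,1)$. The state space $\mathcal S$ is any measurable space. A policy is judged by

$$\mathcal W^\pi(s)=\mathbb E\sum_{t\ge0}\gamma^tW_q(\mathbf u(s_{t+1});\mathcal I).$$

Let $T$ be an independent random time with $\mathbb P(T=t)=\omega_t:=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. For a kernel $k$ and a function $f$, write $J_s(\pi,k,f)=\mathbb E f(s_T)$, where the trajectory starts at $s$ and follows $\pi$ and $k$. Then $(1-\gamma)\mathcal W^\pi(s)=U_{min}+\Delta U\,J_s(\pi,p,w)$.

Since $\mathcal A$ is finite, there is a stationary optimal policy $\pi^*$. A policy $\pi$ is $\varepsilon$-optimal at $s$ exactly when

$$\mathrm{Reg}_s(\pi):=J_s(\pi^*,p,w)-J_s(\pi,p,w)\le\bar\varepsilon .$$

We assume $0<\bar\varepsilon<1$, because every policy has regret at most $1$.

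The horizon enters through $c_\gamma:=\mathbb E\sqrt T$. Appendix A.1 shows that

$$\frac{\sqrt\pi}{2}\le c_\gamma\sqrt{1-\gamma}\le1,\qquad\lim_{\gamma\to1}c_\gamma\sqrt{1-\gamma}=\frac{\sqrt\pi}2,\qquad\mathbb E\,T^{3/2}\le\frac{3c_\gamma}{2(1-\gamma)}.\tag{2}$$

In numerical constants, $\pi$ is $3.14\ldots$

### 2.3 Planners

Let $\mathcal B_d(\hat p)$ be the set of kernels $k$ with $D_{KL}(k(\cdot|s,a)\Vert\hat p(\cdot|s,a))\le d$ for all $(s,a)$.

A *planner* chooses actions using the observed history, the model $\hat p$ and reported utilities. It knows the numerical parameters, including $d$, but it is not given $p$. It may draw a random seed before deployment. Fixing the seed yields a policy $\pi$, which may still be randomized.

**Definition (PAA planner, following [3]).** Let $0\le\delta<1$. A planner is *$\delta$-$\varepsilon$-PAA at accuracy $d$* if the following holds for every SMDP with the given parameters, every $\hat p$ with $p\in\mathcal B_d(\hat p)$ and every state $s$: with probability at least $1-\delta$ over the seed, $\mathrm{Reg}_s(\pi)\le\bar\varepsilon$. For $\delta=0$, it is called *approximately aligned* (AA).

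A planner is *computable* if it only samples from $\hat p$, and if its numbers of samples and reports per decision are bounded independently of $\mathcal S$. It *uses $n$ assessors* if it consults at most $n$ distinct individuals during a run.

## 3 Results

### 3.1 When aligned policies exist

The threshold comes from a guessing game.

**Definition ($d$-experiment).** A *$d$-experiment* is a pair $(P^+,P^-)$ of distributions on a finite set for which some distribution $R$ satisfies $D_{KL}(P^+\Vert R)\le d$ and $D_{KL}(P^-\Vert R)\le d$.

**Definition (Ambiguity).** Consider the functions $G$ on $[0,\infty)^2$ that are homogeneous of degree one and satisfy $0\le G(x,y)\le x+y$. Define

$$(\mathcal T_dG)(x,y)=\sup_{(P^+,P^-)}\sum_z\Big[(1-\gamma)\big|xP^+(z)-yP^-(z)\big|+\gamma\,G\big(xP^+(z),yP^-(z)\big)\Big],\tag{3}$$

where the supremum runs over $d$-experiments. This operator is a $\gamma$-contraction for the uniform distance on the segment $x+y=1$, so it has a unique fixed point $G_d$. The *ambiguity* is $\rho_\gamma(d):=G_d(\frac12,\frac12)$.

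To interpret it, hide a fair coin. At each step, an observer chooses a $d$-experiment and sees a draw from $P^+$ or $P^-$, according to the coin. At time $T$, the observer must guess the coin. The supremum of the success probability is $(1+\rho_\gamma(d))/2$.

**Theorem 1 (Exact accuracy threshold).** *Fix $\gamma\in[0,1)$, $q\in\mathbb R$, $\bar\varepsilon\in(0,1)$ and $\delta\in[0,1)$. Let*

$$d^*=\sup\{d\ge0:\rho_\gamma(d)<\bar\varepsilon\},\qquad d_0=\frac{\bar\varepsilon^2}{2c_\gamma^2}.$$

1. *If $d<d^*$, then for every finite action set there is a computable $\delta$-$\varepsilon$-PAA planner at accuracy $d$.*
2. *If $d>d^*$, then for every sufficiently large action set there is no $\delta$-$\varepsilon$-PAA planner at accuracy $d$. This holds even if $\mathcal S$ is finite and the planner knows $\hat p$ and $\mathbf u$ completely.*
3. *We have $d^*\ge d_0\ge(1-\gamma)\bar\varepsilon^2/2$. If $\bar\varepsilon\le1/2$, then $d^*\le(1+2\bar\varepsilon^2)d_0$.*

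The threshold depends neither on $q$ nor on $\delta$. As $\gamma\to1$ and $\bar\varepsilon\to0$, Eq. (2) gives

$$d^*\sim\frac2\pi\,\frac{(1-\gamma)^3\varepsilon^2}{\Delta U^2}.\tag{4}$$

In this limit, the constant is already sharp with two actions (Section 3.3).

We turn to feedback. Let $n^*$ be the least $n$ such that, for every $N$, some planner using $n$ assessors is $\delta$-$\varepsilon$-PAA at accuracy $d$.

**Theorem 2 (Optimal number of assessors).** *Fix $q\in\mathbb R$, $U_{min}$ and $U_{max}$.*

1. *If $d<d^*$, then $\kappa:=\bar\varepsilon-\rho_\gamma(d)$ is positive and*
$$n^*=O\Big(\frac1{\kappa^2}\Big(\frac{\ln A}{1-\gamma}+\ln\frac1\delta\Big)\Big).$$
*The term $\ln(1/\delta)$ is omitted when $\delta=0$.*
2. *Fix also $\delta\in[0,1)$. Along any sequence of parameters with $\bar\varepsilon\to0$, $\frac{\ln A}{1-\gamma}\to\infty$ and $d=o(d_0)$,*
$$n^*=(1+o(1))\,n_0,\qquad n_0:=\frac{2\sigma_q^2c_\gamma^2\ln A}{\bar\varepsilon^2}.$$

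*Both upper bounds are attained by a computable planner.*

For utilitarian welfare and $\gamma\to1$, part 2 reads

$$n^*\sim\frac\pi8\,\frac{\Delta U^2\ln A}{(1-\gamma)^3\varepsilon^2}.$$

For large $N$, the panel prescribed by Theorem 3 of [3] has $(1-\gamma)^5$ in the denominator, along with further logarithmic factors.

### 3.2 Optimistic planning

We keep the sparse sampling tree of Kearns et al. [13] and replace its averages by optimistic ones. For a distribution $\mu$ and a function $f$ with values in $[0,1]$, set

$$\Phi(\mu,f)=\min\Big\{1,\ \inf_{0<\lambda\le B}\frac{d+\ln\mathbb E_\mu e^{\lambda f}}\lambda\Big\}.$$

This is a truncated form of the dual expression for the largest expectation over a KL ball [12, 16].

Given a planning tolerance $\eta\in(0,1)$, let $\tau=(1-\gamma)\eta/6$ and $B=1+d/\tau$. Choose an integer $H\ge1$, and then an integer $C\ge2$, large enough that

$$\gamma^H\le\tau,\qquad2(AC)^H\exp\big(-2C(1-\gamma)^2\tau^2e^{-2B}\big)\le\tau.\tag{5}$$

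The planner draws one panel $I_n$ uniformly without replacement and keeps it. It sets $\hat V^0=0$ and, for $h\ge1$,

$$\hat Q^h(s,a)=\Phi\Big(\mathrm{Unif}\{1,\dots,C\},\ j\mapsto(1-\gamma)\hat w(s^j)+\gamma\hat V^{h-1}(s^j)\Big),\qquad\hat V^h(s)=\max_a\hat Q^h(s,a).$$

Each call draws fresh independent samples $s^1,\dots,s^C$ from $\hat p(\cdot|s,a)$. In state $s$, the policy $\tilde\pi$ plays the first maximizer of $\hat Q^H(s,\cdot)$.

Given the panel, $\tilde\pi$ is a stationary randomized policy. Each decision takes at most $2(AC)^H$ samples and $n$ reports per sample, so the planner is computable.

**Theorem 3 (Regret of $\tilde\pi$).** *Let $p\in\mathcal B_d(\hat p)$, $\ell=d+\ln A$ and $g(x)=\sigma_q\sqrt{2x/n}+b_qx/n$. Fix a state $s$ and $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$ over the panel,*

$$\mathrm{Reg}_s(\tilde\pi)\le\rho_\gamma(d)+\eta+\frac1{1-\alpha}\Big[\sigma_qc_\gamma\sqrt{\frac{2\ell}n}+\frac{b_q\ell}{(1-\gamma)n}+2g\Big(\ln\frac4{\alpha\delta}\Big)\Big].\tag{6}$$

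*The expected regret obeys the same bound with $\delta$ replaced by $1$. If $n=N$, then $\mathrm{Reg}_s(\tilde\pi)\le\rho_\gamma(d)+\eta$.*

We outline the argument here and give all proofs in Appendix A.2. The first step shows that $\tilde\pi$, in some admissible world, does almost as well as any policy does in any admissible world.

**Lemma 4.** *For every panel there is a kernel $\tilde p\in\mathcal B_d(\hat p)$ such that*
$$J_s(\pi,k,\hat w)\le J_s(\tilde\pi,\tilde p,\hat w)+\eta$$
*for all states $s$, stationary policies $\pi$ and kernels $k\in\mathcal B_d(\hat p)$.*

It then remains to compare *one* policy in two worlds, which is what the ambiguity measures.

**Lemma 5.** *Let $\pi$ be stationary, $k^+,k^-\in\mathcal B_d(\hat p)$ and $f:\mathcal S\to[0,1]$ measurable. For every $s$,*
$$J_s(\pi,k^+,f)-J_s(\pi,k^-,f)\le\rho_\gamma(d).$$

Finally, both $\tilde\pi$ and $\tilde p$ depend on the panel, and they favor the states that it overrates. However, they can depart from uniform play in $\hat p$ by at most $\ell$ in KL divergence per step. This limits the resulting bias.

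**Lemma 6.** *Fix $s$ and $\alpha\in(0,1)$. There are functions $M,M^*\ge1$ of the panel, each with expectation at most $2/\alpha$, such that*

$$J_s(\pi,k,|\hat w-w|)\le\frac{\mathbb E\,g(\ell T)+g(\ln M)}{1-\alpha},\qquad J_s(\pi^*,p,|\hat w-w|)\le\frac{g(\ln M^*)}{1-\alpha}.$$

*The first inequality holds simultaneously for all policies $\pi$ and all $k\in\mathcal B_d(\hat p)$.*

The following estimates make Theorem 3 explicit.

**Lemma 7.** *The ambiguity has the following properties.*

1. *For $0\le d<1$,*
$$c_\gamma\sqrt{2d}\,\Big(1-\frac{3d}{4(1-\gamma)}\Big)\le\rho_\gamma(d)\le c_\gamma\sqrt{2d}.$$
2. *It is strictly increasing on $[0,\ln2]$ and equal to $1$ on $[\ln2,\infty)$.*

### 3.3 Limits of alignment

For the converse of Theorem 1, we turn a good strategy in the guessing game into an SMDP.

**Proposition 8.** *Let $j\ge1$ be an integer and $0<\rho'<\rho_\gamma(d)$. For every planner, even one that knows $\hat p$ and $\mathbf u$, there are a finite SMDP with $p\in\mathcal B_d(\hat p)$ and a state $s$ such that*

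$$\mathrm{Reg}_s(\pi)\ge\gamma^{j-1}(1-A^{-j/2})\rho'$$

*with probability at least $1-A^{-j/2}$.*

We use $j=1$ for Theorem 1. When $\gamma\to1$, we can instead let $j\to\infty$ with $j(1-\gamma)\to0$. The prefactor and the probability then tend to $1$, even for $A=2$. With Lemma 7, this shows that Eq. (4) is sharp for every action set.

For the converse of Theorem 2, we hide a slightly preferred path in a decision tree. Correlated utilities let its advantage grow as $\sqrt t$ at depth $t$, while the panel remains unable to locate it.

**Proposition 9.** *Fix $\iota\in(0,1)$ and consider a sequence of parameters as in part 2 of Theorem 2. Far enough along the sequence, and for all sufficiently large $N$, no planner using $\lfloor(1-\iota)n_0\rfloor$ assessors is $\delta$-$\varepsilon$-PAA. This holds even if $p=\hat p$ is deterministic, the assessors are chosen adaptively, and each reveals their entire utility function.*

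**Remark (Optimizing the model does not reach the threshold).** Let $\gamma>0$ and $\ln(2-\gamma)<d<\ln2$. Consider two initial actions.

The first truly yields welfare $1$ forever. The model predicts instead that, at each step, society falls into an absorbing state of welfare $0$ with probability $1-e^{-d}$. The KL error is $d$, and the predicted value is $\mathbb Ee^{-dT}=(1-\gamma)/(e^d-\gamma)<1/2$. The second action is the mirror image, with welfare levels $0$ and $1$ exchanged.

The policy that is optimal for $\hat p$ takes the second action and has regret $1$. In contrast, Theorem 3 achieves regret arbitrarily close to $\rho_\gamma(d)<1$.

## 4 Related work

**Alignment.** The framework, the PAA criterion and the first existence theorem are due to Berdoz and Wattenhofer [3], whose planner adapts [13]. They prove no converse. Beck et al. [2] reduce the number of simulator calls needed to solve Bellman equations on general state spaces. That resource is separate from the two studied here.

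**Planning with an inaccurate model.** Lobel and Parr [14] give the tight policy evaluation error under total variation misspecification. Combined with Pinsker's inequality, their bound allows $d$ of order $(1-\gamma)^2\bar\varepsilon^2$. Comparing whole trajectories is a known way to save a horizon factor; see Foster et al. [8] for imitation learning. The upper bound in Lemma 7 is this standard argument, and we do not claim it as new. Our contribution is to show that its constant is asymptotically unavoidable for every planner, and to identify the exact quantity that it approximates. Dynamic programming over KL balls comes from [12, 16]. Optimism over KL confidence sets is used for exploration in [7].

**Information acquisition.** Eq. (3) resembles the dynamic experimentation problems of Zhong [19] and especially Georgiadis-Harris [9]. In the latter, the decision time is exogenous and optimal signals are rare pieces of contradicting news. The process in the proof of Lemma 7 has the same shape. It is a discrete relative of the parabolic martingale, which takes the values $\pm\sqrt t$ [6].

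**Random panels.** Caragiannis et al. [5] and Brustle et al. [4] bound panel sizes for one-shot decisions such as facility location and budgeting. Theorem 2 concerns an infinite sequence of decisions on an arbitrary state space. Lemma 6 uses the change of measure behind PAC-Bayesian bounds [18] and bounds on selection bias [17]. Proposition 9 builds on the idea of a path hidden in a noisy tree [1], and on the spine method for moments of branching martingales [10].

## 5 Limitations and future work

Theorem 1 does not decide the single value $d=d^*$. Like Eq. (1), its threshold is uniform over finite action sets. When both $A$ and $\gamma$ are fixed, Theorem 3 and Proposition 8 only bracket the best guarantee. The constant in Theorem 2 is sharp when the model error is negligible, and we do not determine the exact trade-off when both errors are comparable. We count distinct assessors over a run, whereas the numbers of model calls and reports remain exponential in the planning depth. Finally, we inherit from [3] the assumptions of static, truthfully reported utilities and a known bound on the model error.

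## 6 Conclusion

The model accuracy required for probably approximately aligned policies is determined exactly by a sequential guessing game. An optimistic planner reaches this threshold. With an accurate model, it also consults asymptotically as few citizens as any planner can.

## A Appendix

### A.1 Preliminaries

**Standard inequalities.** We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws. We use the chain rule and data processing for $D_{KL}$, Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{KL}/2}$, and the following facts.

- *Donsker–Varadhan.* For measurable $f\ge0$, we have $\mathbb E_\nu f\le D_{KL}(\nu\Vert\mu)+\ln\mathbb E_\mu e^f$.
- *Hoeffding* [11, Theorems 1 and 4]. Let $\hat v$ be the mean of $n$ draws without replacement from numbers in $[0,1]$ with mean $v$. Then $\mathbb P(\hat v\ge z)\le e^{-n\,\mathrm{kl}(z\Vert v)}$ for $z\ge v$. The same bound holds for $\mathbb P(\hat v\le z)$ when $z\le v$.
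- *Dvoretzky–Kiefer–Wolfowitz* [15]. The empirical distribution function of $C$ i.i.d. real variables is uniformly within $x$ of the true one with probability at least $1-2e^{-2Cx^2}$.

**Proof of Eq. (2).** Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of $T$. Then $X=(1-\gamma)(E_1+\dots+E_T)$ is standard exponential, and $X':=\mathbb E[X|T]=(1-\gamma)T$. Jensen's inequality gives

$$\frac{\sqrt\pi}2=\mathbb E\sqrt X\le\mathbb E\sqrt{X'}\le1,\qquad\mathbb E(X')^{3/2}\le\mathbb EX^{3/2}=\frac32\cdot\frac{\sqrt\pi}2\le\frac32\,\mathbb E\sqrt{X'}.$$

These are the stated inequalities. The limit follows from $\mathbb E(X-X')^2=1-\gamma$ and $|\sqrt X-\sqrt{X'}|\le\sqrt{|X-X'|}$. ∎

**Tree form of the ambiguity.** A *$d$-tree* of depth $D$ is a finite rooted tree with all leaves at depth $D$, in which each internal node carries a $d$-experiment on its children. Let $P_t^\pm$ be the law of the node reached at depth $t$ when every step uses $P^\pm$.

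Subtrees can be chosen independently of each other. Hence, by induction on $D$, the value $(\mathcal T_d^D0)(x,y)$ is the supremum over these trees of $\sum_{t\le D}\omega_t\sum_z|xP_t^+(z)-yP_t^-(z)|$. Since $\mathcal T_d^D0$ increases to $G_d$,

$$\rho_\gamma(d)=\sup_D\ \sup_{d\text{-trees of depth }D}\ \sum_{t=1}^D\omega_t\,\mathrm{TV}(P_t^+,P_t^-).\tag{7}$$

### A.2 Proofs

#### A.2.1 Intermediate results

**Proof of Lemma 4.** We first establish four properties of $\Phi$, for functions with values in $[0,1]$.

*(a) If $D_{KL}(\nu\Vert\mu)\le d$, then $\mathbb E_\nu f\le\Phi(\mu,f)$.* Apply Donsker–Varadhan to $\lambda f$.

*(b) Some $\nu$ with $D_{KL}(\nu\Vert\mu)\le d$ satisfies $\Phi(\mu,f)\le\mathbb E_\nu f+\tau$.* If $d=0$, take $\nu=\mu$ and let $\lambda\to0$. Otherwise, let $\nu_\lambda$ have density proportional to $e^{\lambda f}$ with respect to $\mu$. The function

$$\chi(\lambda)=D_{KL}(\nu_\lambda\Vert\mu)=\lambda\mathbb E_{\nu_\lambda}f-\ln\mathbb E_\mu e^{\lambda f}$$

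vanishes at $0$ and has derivative $\lambda\mathrm{Var}_{\nu_\lambda}f\ge0$. Let $\lambda^*$ be the largest $\lambda\in(0,B]$ with $\chi(\lambda)\le d$. Then

$$\Phi(\mu,f)\le\mathbb E_{\nu_{\lambda^*}}f+\frac{d-\chi(\lambda^*)}{\lambda^*}.$$

The last term is $0$ if $\lambda^*<B$, and is at most $d/B\le\tau$ otherwise. For $0<\lambda\le B$, we have $\lambda^*\ge\lambda$ exactly when $\chi(\lambda)\le d$. So this construction, applied to $\mu=\hat p(\cdot|s,a)$, is measurable in $(s,a)$.

*(c) We have $|\Phi(\mu,f)-\Phi(\mu,f')|\le\Vert f-f'\Vert_\infty$.* This holds for the expression at each $\lambda$, and so for $\Phi$.

*(d) We have $|\Phi(\mu,f)-\Phi(\mu',f)|\le e^B\sup_x|\mu(f>x)-\mu'(f>x)|$.* Indeed, $\mathbb E_\mu e^{\lambda f}=1+\int_0^1\lambda e^{\lambda x}\mu(f>x)\,dx$, and the logarithm is $1$-Lipschitz on $[1,\infty)$.

Now fix the panel. By (c) and the contraction principle, there is a measurable $V:\mathcal S\to[0,1]$ with

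$$V(s)=\max_aQ(s,a),\qquad Q(s,a)=\Phi(\hat p(\cdot|s,a),F),\qquad F=(1-\gamma)\hat w+\gamma V.$$

For stationary $\pi$ and $k\in\mathcal B_d(\hat p)$, property (a) gives $V(s)\ge\sum_a\pi(a|s)\mathbb E_{k(\cdot|s,a)}F$. Iterating yields

$$V(s)\ge J_s(\pi,k,\hat w).\tag{8}$$

One decision makes $A\sum_{i=0}^{H-1}(AC)^i\le(AC)^H$ calls to the functions $\hat Q^h$. Conditionally on the arguments of a call, its samples are i.i.d. By Dvoretzky–Kiefer–Wolfowitz and Eq. (5), the following event has probability at least $1-\tau$: in every call, the empirical distribution function of $F(s^1),\dots,F(s^C)$ is uniformly within $(1-\gamma)\tau e^{-B}$ of the true one.

On this event, let $e_h$ be the largest error $|\hat Q^h-Q|$ among the calls at level $h$, and set $e_0=1$. Properties (c) and (d) give $e_h\le(1-\gamma)\tau+\gamma e_{h-1}$. Thus $e_H\le\tau+\gamma^H\le2\tau$, and the selected action satisfies $Q(s,a)\ge V(s)-4\tau$. Off the event, it loses at most $1$. Therefore

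$$\sum_a\tilde\pi(a|s)Q(s,a)\ge V(s)-5\tau .$$

Let $\tilde p(\cdot|s,a)$ be the distribution given by (b) for $\hat p(\cdot|s,a)$ and $F$. Then $V(s)\le6\tau+\sum_a\tilde\pi(a|s)\mathbb E_{\tilde p(\cdot|s,a)}F$ for all $s$. Iterating gives $V(s)\le J_s(\tilde\pi,\tilde p,\hat w)+6\tau/(1-\gamma)$. The last term equals $\eta$, so Eq. (8) completes the proof. ∎

**Proof of Lemma 5.** Put $\phi=2f-1$ and $X^\pm(s)=J_s(\pi,k^\pm,\phi)$. Define the finite number

$$e_*=\sup\big\{xX^+(s)-yX^-(s)-G_d(x,y):\ s\in\mathcal S,\ x,y\ge0,\ x+y=1\big\}.$$

By homogeneity, $xX^+(s)-yX^-(s)\le G_d(x,y)+e_*(x+y)$ for all $x,y\ge0$.

Fix $\iota>0$. Partition $\mathcal S$ into finitely many nonempty measurable cells $z$, on each of which $\phi$, $X^+$ and $X^-$ vary by at most $\iota$. Choose a point $s_z$ in each cell. For a pair $(s,a)$, let $P^\pm(z)=k^\pm(z|s,a)$. By data processing, $(P^+,P^-)$ is a $d$-experiment with $R(z)=\hat p(z|s,a)$. For $x+y=1$,

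$$\begin{aligned}&x\,\mathbb E_{k^+(\cdot|s,a)}[(1-\gamma)\phi+\gamma X^+]-y\,\mathbb E_{k^-(\cdot|s,a)}[(1-\gamma)\phi+\gamma X^-]\\&\quad\le\iota+\sum_z\Big[(1-\gamma)\big(xP^+(z)-yP^-(z)\big)\phi(s_z)+\gamma\big(xP^+(z)X^+(s_z)-yP^-(z)X^-(s_z)\big)\Big]\\&\quad\le\iota+(\mathcal T_dG_d)(x,y)+\gamma e_*.\end{aligned}$$

The average of the left side over $a\sim\pi(\cdot|s)$ is $xX^+(s)-yX^-(s)$. Since $\mathcal T_dG_d=G_d$, we obtain $e_*\le\iota+\gamma e_*$. Letting $\iota\to0$ gives $e_*\le0$. The choice $x=y=1/2$ is the claim. ∎

**Proof of Lemma 6.** *One state.* At a given state, put $v_i=\psi^{-1}((u_i-U_{min})/\Delta U)\in[0,1]$. This is an affine function of $u_i^q$, or of $\ln u_i$ when $q=0$. Hence $w=\psi(v)$ and $\hat w=\psi(\hat v)$, where $v$ and $\hat v$ are the means of the $v_i$ over society and over the panel.

Let $Y=n\,\mathrm{kl}(\hat v\Vert v)$. If $v\in\{0,1\}$, then $\hat v=v$ and $Y=0$. Hoeffding's inequality gives $\mathbb P(Y>x)\le2e^{-x}$. Thus $Y$ is stochastically dominated by $\ln2$ plus a standard exponential variable, and

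$$\mathbb Ee^{(1-\alpha)Y}\le2/\alpha.\tag{9}$$

Write $\Delta=|\hat v-v|$. The second derivative of $z\mapsto\mathrm{kl}(z\Vert v)$ is $1/(z(1-z))$. Between $v$ and $\hat v$, we have $z(1-z)\le\min\{1/4,\ v(1-v)+\Delta\}$. Taylor's theorem therefore gives

$$\Delta^2\le\frac Y{2n},\qquad\Delta^2\le\frac{2Y}n\big(v(1-v)+\Delta\big).$$

The second inequality implies $\Delta\le\sqrt{2v(1-v)Y/n}+2Y/n$. Consequently,

$$|\hat w-w|\le\psi'(v)\Delta+\tfrac12\Vert\psi''\Vert_\infty\Delta^2\le g(Y).\tag{10}$$

*Trajectories.* Let $\mu_t$ be the law of $s_t$ when starting at $s$, playing uniformly random actions and following $\hat p$. It does not depend on the panel. Viewing $Y$ as a function of the state, define

$$M_t=\mathbb E_{\mu_t}e^{(1-\alpha)Y}\ge1,\qquad M=\sum_t\omega_tM_t.$$

By Eq. (9) and Fubini's theorem, $M$ has expectation at most $2/\alpha$.

Fix a panel, a policy $\pi$ and $k\in\mathcal B_d(\hat p)$. Let $\nu_t$ be the resulting law of $s_t$. In the chain rule, each action contributes at most $\ln A$ and each transition at most $d$. So $D_{KL}(\nu_t\Vert\mu_t)\le\ell t$, and Donsker–Varadhan gives $(1-\alpha)\mathbb E_{\nu_t}Y\le\ell t+\ln M_t$.

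The function $g$ is increasing and concave, with $g(0)=0$. It is therefore subadditive and satisfies $g(x/(1-\alpha))\le g(x)/(1-\alpha)$. By Eq. (10) and Jensen's inequality,

$$\mathbb E_{\nu_t}|\hat w-w|\le\frac{g(\ell t)+g(\ln M_t)}{1-\alpha}.$$

Averaging with the weights $\omega_t$, and using the concavity of $g\circ\ln$ on $[1,\infty)$, proves the first claim.

For the second, let $\mu^*$ be the law of $s_T$ under $(\pi^*,p)$, which does not depend on the panel either. Put $M^*=\mathbb E_{\mu^*}e^{(1-\alpha)Y}$. Then $M^*$ has expectation at most $2/\alpha$, and $(1-\alpha)\mathbb E_{\mu^*}Y\le\ln M^*$ by Jensen's inequality. Eq. (10) concludes as before. ∎

**Proof of Lemma 7.** *Upper bound.* In a $d$-tree, let $R_t$ be the law at depth $t$ when each step uses its reference distribution $R$. The chain rule gives $D_{KL}(P_t^\pm\Vert R_t)\le dt$. Two applications of Pinsker's inequality give $\mathrm{TV}(P_t^+,P_t^-)\le\sqrt{2dt}$. Now apply Eq. (7).

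*A source of experiments.* We claim that positive distributions $P^\pm$ with $\sum_z\sqrt{P^+(z)P^-(z)}=1-d$ form a $d$-experiment. Put $r=(P^++\sqrt{P^+P^-}+P^-)/3$. Then, pointwise,

$$P^\pm\ln\frac{P^\pm}r-P^\pm+r\le\frac12\big(\sqrt{P^+}-\sqrt{P^-}\big)^2.\tag{11}$$

By symmetry and homogeneity, it suffices to check the sign $+$ with $P^+=1$ and $P^-=b^2$. The right side minus the left side is then

$$\frac{(1-b)^2}2+\ln\frac{1+b+b^2}3+1-\frac{1+b+b^2}3.$$

This vanishes at $b=1$ and has derivative $(b-1)^3/(3(1+b+b^2))$, so it is nonnegative.

Let $Z=\sum_zr(z)$ and $R=r/Z$. Summing Eq. (11) and using $\ln Z\le Z-1$ gives $D_{KL}(P^\pm\Vert R)\le d$, as claimed.

*Lower bound.* The case $d=0$ is trivial, so let $0<d<1$. Set $m_t=\sqrt{1-(1-d)^{2t}}$. Take a binary tree in which the two children of each node are labeled $\pm1$, and label the root $1$. At a node of depth $t-1$ with label $x$, choose the child $y$ with probabilities

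$$P^\pm(y)=K_t(x,y)\frac{1\pm m_ty}{1\pm m_{t-1}x},\qquad K_t(x,y)=\frac12\Big(1+xy\frac{m_{t-1}}{m_t}\Big).$$

These sum to one because $\sum_yK_t(x,y)m_ty=m_{t-1}x$. Moreover,

$$\sum_y\sqrt{P^+(y)P^-(y)}=\sqrt{\frac{1-m_t^2}{1-m_{t-1}^2}}=1-d.$$

We thus obtain a $d$-tree of any depth.

Since $\sum_xK_t(x,y)=1$, induction shows that the label at depth $t$ equals $y$ with probability $(1\pm m_ty)/2$. Hence $\mathrm{TV}(P_t^+,P_t^-)\ge m_t$, and $\rho_\gamma(d)\ge\mathbb E\,m_T$. Finally,

$$m_t^2\ge1-e^{-2dt}\ge2dt\,e^{-dt},\qquad\text{so}\qquad m_t\ge\sqrt{2dt}\,(1-dt/2).$$

The bound on $\mathbb E\,T^{3/2}$ in Eq. (2) completes part 1.

*Part 2.* The ambiguity is nondecreasing in $d$ by Eq. (7). The *revealing* experiment consists of two distinct point masses. It is a $(\ln2)$-experiment, so $\rho_\gamma(\ln2)=1$.

Conversely, suppose $\rho_\gamma(d)=1$. Since $\omega_1>0$, Eq. (7) provides $d$-experiments and sets $E$ for which $x:=P^+(E)-P^-(E)$ is arbitrarily close to $1$. Exchanging the signs and complementing $E$ if needed, assume $R(E)\le1/2$. For $x\ge1/2$, data processing gives $d\ge\mathrm{kl}(x\Vert1/2)$. Hence $d\ge\ln2$.

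Now let $d<d'\le\ln2$, and write $d'=(1-\lambda)d+\lambda\ln2$ with $\lambda>0$. Modify the root of a $d$-tree so that, with probability $\lambda$, it runs the revealing experiment into two new unbranched paths. Mixing the reference distributions in the same way shows that the result is a $d'$-tree. Each total variation distance $x$ becomes $\lambda+(1-\lambda)x$. Letting the depth grow gives

$$\rho_\gamma(d')\ge\lambda+(1-\lambda)\rho_\gamma(d)>\rho_\gamma(d).$$

∎

#### A.2.2 Existence of aligned policies

**Proof of Theorem 3.** Let $\mathcal E=J_s(\pi^*,p,|\hat w-w|)+J_s(\tilde\pi,\tilde p,|\hat w-w|)$, with $\tilde p$ from Lemma 4. For every panel, Lemma 4 and then Lemma 5 give

$$J_s(\pi^*,p,w)\le J_s(\tilde\pi,\tilde p,w)+\eta+\mathcal E\le J_s(\tilde\pi,p,w)+\rho_\gamma(d)+\eta+\mathcal E.$$

If $n=N$, then $\mathcal E=0$. In general, Lemma 6 gives

$$(1-\alpha)\mathcal E\le\sigma_qc_\gamma\sqrt{\frac{2\ell}n}+\frac{b_q\ell}{(1-\gamma)n}+g(\ln M)+g(\ln M^*).$$

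By Markov's inequality, both $M$ and $M^*$ are at most $4/(\alpha\delta)$ with probability at least $1-\delta$. By Jensen's inequality, each of the last two terms has expectation at most $g(\ln(2/\alpha))$. ∎

**Proof of Theorem 1.** *Part 1.* If $d<d^*$, then $\rho_\gamma(d)<\bar\varepsilon$. Apply Theorem 3 with $n=N$ and $\eta=\bar\varepsilon-\rho_\gamma(d)$. This gives a computable stationary policy that is AA, and hence PAA for every $\delta$.

*Part 2.* If $d>d^*$, choose $d'\in(d^*,d)$. Then $\rho_\gamma(d')\ge\bar\varepsilon$. By Lemma 7, either $\rho_\gamma(d)=1$ or $\rho_\gamma(d)>\rho_\gamma(d')$. In both cases, we can choose $\rho'\in(\bar\varepsilon,\rho_\gamma(d))$. For large $A$, we have $(1-A^{-1/2})\rho'>\bar\varepsilon$ and $1-A^{-1/2}>\delta$. Apply Proposition 8 with $j=1$.

*Part 3.* Lemma 7 gives $\rho_\gamma(d)<\bar\varepsilon$ for $d<d_0$. Eq. (2) gives $d_0\ge(1-\gamma)\bar\varepsilon^2/2$.

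Now let $x=2\bar\varepsilon^2\le1/2$ and $d=(1+x)d_0$. By Eq. (2), $d/(1-\gamma)\le(1+x)x/\pi\le3x/(2\pi)$, and in particular $d<1$. Lemma 7 yields

$$\frac{\rho_\gamma(d)}{\bar\varepsilon}\ge\sqrt{1+x}\,\Big(1-\frac{9x}{8\pi}\Big)\ge(1+0.449x)(1-0.359x)>1.$$

Hence $d^*\le d$. ∎

**Proof of Theorem 2.** If the proposed panel size exceeds $N$, we consult everyone. For $\delta>0$, the panel is the seed. For $\delta=0$, we count the draw of the panel as part of the policy's own randomization. The regret of that policy is the expected regret in Theorem 3.

*Part 1.* Since $\rho_\gamma(d)<\bar\varepsilon<1$, we have $d<\ln2$ and $\ell\le2\ln A$. Take $\alpha=1/2$ and $\eta=\kappa/2$, and recall that $c_\gamma^2\le1/(1-\gamma)$. For $n$ of the stated order, with a large enough constant depending on $\sigma_q$ and $b_q$, the last term of Eq. (6) is at most $\kappa/2$.

*Part 2.* Fix $\iota>0$, and choose $\alpha\in(0,1)$ with

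$$\alpha+\frac1{(1-\alpha)\sqrt{1+\iota}}<1.$$

Take $n=\lceil(1+\iota)n_0\rceil$ and $\eta=\alpha\bar\varepsilon$. Since $d=o(d_0)$, we have $\rho_\gamma(d)=o(\bar\varepsilon)$ and $\ell\sim\ln A$.

In the bracket of Eq. (6), the first term is at most $(1+o(1))\bar\varepsilon/\sqrt{1+\iota}$. The second is $O(\bar\varepsilon^2)$. The third is $O(n^{-1/2})=o(\bar\varepsilon)$, because $n\bar\varepsilon^2\to\infty$. The bound is therefore eventually below $\bar\varepsilon$, so $\limsup n^*/n_0\le1$. Proposition 9 gives $\liminf n^*/n_0\ge1$. ∎

#### A.2.3 Limits of alignment

**Proof of Proposition 8.** By Eq. (7), choose a $d$-tree with $\sum_t\omega_t\mathrm{TV}(P_t^+,P_t^-)\ge\rho'$.

From the initial state, the first $j$ actions spell a word in $\mathcal A^j$. The first $j-1$ transitions only record the prefix. The $j$-th runs the root experiment of a copy of the tree indexed by the word. Later actions have no effect, and the leaves lead to an absorbing state.

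Every individual has utility $U_{max}$ at each tree node $z$ of depth $t$ with $P_t^+(z)>P_t^-(z)$, and utility $U_{min}$ everywhere else. The model $\hat p$ uses the reference distributions $R$ in every copy. For $\theta\in\mathcal A^j$, let $p_\theta$ use $P^+$ in copy $\theta$ and $P^-$ in all other copies. Then $p_\theta\in\mathcal B_d(\hat p)$.

Depth $t$ is reached at time $j-1+t$. So under $p_\theta$, spelling $\theta$ is better than spelling any other word by

$$\gamma^{j-1}\sum_t\omega_t\mathrm{TV}(P_t^+,P_t^-)\ge\gamma^{j-1}\rho'.$$

Nothing that the planner sees before completing the word depends on $\theta$. Let $X_\theta$ be its probability of spelling $\theta$, given the seed. Since $\sum_\theta X_\theta=1$, some $\theta$ has $\mathbb EX_\theta\le A^{-j}$. For this $\theta$, Markov's inequality gives $X_\theta\le A^{-j/2}$ with probability at least $1-A^{-j/2}$. The regret is at least $(1-X_\theta)\gamma^{j-1}\rho'$. ∎

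**Proof of Proposition 9.** Let $n=\lfloor(1-\iota)n_0\rfloor$. Let $v_*\in(0,1)$ attain the maximum that defines $\sigma_q$, and put $\varsigma=\sqrt{v_*(1-v_*)}$. Fix a small constant $\alpha\in(0,1)$, to be chosen at the end. Set

$$\zeta=\frac{2(1-\alpha)^2\ln A}{(1+\alpha)n},\qquad m_t=\sqrt{\zeta t},\qquad D=\Big\lfloor\frac{\alpha^2\varsigma^2}\zeta\Big\rfloor,\qquad j=\Big\lceil\frac1{\alpha^3\ln A}\Big\rceil.$$

By Eq. (2), $\zeta=\Theta((1-\gamma)\bar\varepsilon^2)$. The assumptions on the sequence then give

$$(1-\gamma)D\to\infty,\qquad(1-\gamma)(j-1)\to0.\tag{12}$$

Since $j$ is bounded, eventually $j\le D$.

*Step 1: the society.* States are words over $\mathcal A$ of length at most $D$. An action appends its letter, and words of length $D$ are absorbing. We start at the empty word, where all utilities are $U_{min}$. We write $x\wedge y$ for the longest common prefix of $x$ and $y$.

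Let $\xi$ equal $(1-v_*)/\varsigma$ with probability $v_*$, and $-v_*/\varsigma$ otherwise. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, and $|m_t\xi|\le\alpha$ for $t\le D$. An individual is described by labels $\xi_x$ on the nonempty words. Their utility at $x$ is $U_{max}$ if $\xi_x>0$, and $U_{min}$ otherwise.

Define a law $\mathbb P_0$ on labels from the root downward. Independently, each word of length $t$ copies its parent's label with probability $m_{t-1}/m_t$, and otherwise receives a fresh copy of $\xi$. Every label then has the law of $\xi$, and

$$\mathbb E_0\big[m_{|y|}\xi_y\ \big|\ \text{labels of all prefixes of }x\big]=m_{|x\wedge y|}\,\xi_{x\wedge y}.\tag{13}$$

The right side is read as $0$ when $x\wedge y$ is empty.

For $\theta\in\mathcal A^D$, let $\mathbb P_\theta$ have density $1+m_D\xi_\theta$ with respect to $\mathbb P_0$. We draw $\theta$ uniformly, and then draw the $N$ individuals independently from $\mathbb P_\theta$.

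*Step 2: leaving $\theta$ early is costly.* Let $|x|=t\ge1$ and $|x\wedge\theta|=i$. Two applications of Eq. (13) give

$$\mathbb E_\theta\xi_x=\mathbb E_0[\xi_x\,m_D\xi_\theta]=\frac{m_i^2}{m_t}=\sqrt\zeta\,\frac i{\sqrt t}.$$

As $N\to\infty$, the welfare at $x$ therefore converges in probability to

$$w_\theta(x)=\psi\big(v_*+\varsigma\sqrt\zeta\,i/\sqrt t\big).$$

The argument of $\psi$ lies in $[v_*,v_*+\alpha\varsigma^2]\subset[0,1]$. Let $\sigma^{(\alpha)}$ be $\varsigma$ times the minimum of $\psi'$ on this interval. Then $\sigma^{(\alpha)}\to\sigma_q$ as $\alpha\to0$.

Following $\theta$ maximizes $w_\theta$ at every depth. A path that leaves $\theta$ within its first $j$ actions has $i/\sqrt t\le\sqrt i\le\sqrt{j-1}$ at every depth. Its loss under $w_\theta$ is thus at least

$$\Lambda=\sigma^{(\alpha)}\sqrt\zeta\,\Big(\mathbb E\sqrt{\min(T,D)}-\sqrt{j-1}\Big).$$

We have $0\le c_\gamma-\mathbb E\sqrt{\min(T,D)}\le\mathbb ET/\sqrt D$. By Eqs. (2) and (12), the expression in parentheses is $(1-o(1))c_\gamma$. Substituting $\zeta$ and $n\le(1-\iota)n_0$ gives

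$$\Lambda\ge(1-o(1))\,\frac{\sigma^{(\alpha)}}{\sigma_q}\,\frac{1-\alpha}{\sqrt{(1+\alpha)(1-\iota)}}\ \bar\varepsilon.\tag{14}$$

*Step 3: the planner leaves $\theta$ early.* Given $\theta$, each newly consulted individual is a fresh draw from $\mathbb P_\theta$, however they are selected. The dynamics do not depend on $\theta$. So the first $j$ actions are a randomized function of $n$ i.i.d. label arrays $\xi^1,\dots,\xi^n$.

In this step, $\mathbb E_0$ refers to $n$ independent arrays drawn from $\mathbb P_0$. For a word $y$, and for a word $x$ of length $j$, define

$$L_y=\prod_{i=1}^n\big(1+m_{|y|}\xi_y^i\big),\qquad Z_x=A^{-D}\sum_{\theta\text{ extending }x}L_\theta .$$

Let $\phi_x$ be the probability, given the arrays, that the planner begins with $x$. Since $L_\theta$ is the likelihood ratio of the arrays, the probability of following $\theta$ for $j$ steps is

$$\sum_x\mathbb E_0[\phi_xZ_x]\le\mathbb E_0\max_xZ_x\le\Big(\sum_x\mathbb E_0Z_x^{1+\alpha}\Big)^{1/(1+\alpha)}.\tag{15}$$

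Fix $\theta$ extending $x$. Let $\theta_{1:t}$ be its prefix of length $t$, and let $\mathcal F_\theta$ be generated by the labels of all its prefixes in the $n$ arrays. By Eq. (13) and independence, $\mathbb E_0[L_{\theta'}|\mathcal F_\theta]=L_{\theta\wedge\theta'}$. At most $A^{D-t}$ words $\theta'$ have $|\theta\wedge\theta'|=t$. Hence

$$\mathbb E_0[Z_x|\mathcal F_\theta]\le\sum_{t=j}^DA^{-t}L_{\theta_{1:t}}.$$

The map $z\mapsto z^\alpha$ is concave and subadditive, $L_\theta$ is $\mathcal F_\theta$-measurable, and $(L_{\theta_{1:t}})_t$ is a martingale. Therefore

$$\mathbb E_0[L_\theta Z_x^\alpha]\le\sum_{t=j}^DA^{-\alpha t}\,\mathbb E_0\big[L_\theta L_{\theta_{1:t}}^\alpha\big]=\sum_{t=j}^DA^{-\alpha t}\big(\mathbb E(1+m_t\xi)^{1+\alpha}\big)^n.\tag{16}$$

For $|z|\le\alpha$, Taylor's theorem gives

$$(1+z)^{1+\alpha}\le1+(1+\alpha)z+\frac{\alpha(1+\alpha)}{2(1-\alpha)}z^2.$$

By the choice of $\zeta$, it follows that

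$$\big(\mathbb E(1+m_t\xi)^{1+\alpha}\big)^n\le\exp\Big(\frac{\alpha(1+\alpha)n\zeta t}{2(1-\alpha)}\Big)=A^{\alpha(1-\alpha)t}.$$

The sum $\sum_x\mathbb E_0Z_x^{1+\alpha}$ is the average over $\theta\in\mathcal A^D$ of the left side of Eq. (16), with $x=\theta_{1:j}$. It is thus at most $\sum_{t\ge j}A^{-\alpha^2t}$. By the choice of $j$, the probability in Eq. (15) is at most

$$\beta_\alpha:=\Big(\frac{e^{-1/\alpha}}{1-2^{-\alpha^2}}\Big)^{1/(1+\alpha)},$$

which tends to $0$ as $\alpha\to0$.

*Step 4: conclusion.* Let $X$ be the probability that the policy follows $\theta$ for $j$ steps, given $\theta$, the utility profile and the seed. Step 3 gives $\mathbb EX\le\beta_\alpha$. So $X\le\sqrt{\beta_\alpha}$ with probability at least $1-\sqrt{\beta_\alpha}$.

The state space is finite. For large $N$, we therefore have $\max_x|w(x)-w_\theta(x)|\le\alpha\bar\varepsilon$ with probability at least $1-\alpha$. When both events hold, the regret at the empty word is at least

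$$(1-\sqrt{\beta_\alpha})\Lambda-2\alpha\bar\varepsilon .$$

Choose $\alpha$ small enough that $1-\sqrt{\beta_\alpha}-\alpha>\delta$ and

$$(1-\sqrt{\beta_\alpha})\,\frac{\sigma^{(\alpha)}}{\sigma_q}\,\frac{1-\alpha}{\sqrt{(1+\alpha)(1-\iota)}}-2\alpha>1.$$

This is possible because the left side tends to $(1-\iota)^{-1/2}>1$. By Eq. (14), the regret eventually exceeds $\bar\varepsilon$ with probability greater than $\delta$. By averaging, the same holds over the seed alone for some fixed $\theta$ and utility profile. ∎
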